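# POLYNOMIAL RATES FOR THE IMPLICIT BIAS OF PER-HEAD MUON ON ALMOST EVERY DATASET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Per-head Muon orthogonalizes the key and query updates of an attention head separately. The existing convergence theory for softmax attention treats a momentum-free flow started near an optimum that has a spectral certificate. It gives a rate only under two further nondegeneracy conditions. We show that, for almost every dataset with one supervised query per sequence, a polynomial rate needs none of these hypotheses. Every trajectory that separates the data approaches the KKT set of the width-$h$ margin problem at a polynomial rate. The margin, the gradient weights, and the action of the product on the support queries all converge. The limit is optimal once the margin passes the last suboptimal stationary value, and it can be suboptimal otherwise. For every dataset that has the certificate, we give an explicit basin and exponent, and prove that the factors converge to a single pair. These theorems hold both for the flow and for discrete Muon with momentum and exact orthogonalization.

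## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of its momentum. Applied to the key and query matrices $\widetilde K,\widetilde Q\in\mathbb R^{d\times h}$ of one head, it acts on two factors, while the loss sees only $\widetilde W=\widetilde K\widetilde Q^\top$. The associated margin problem ranges over matrices of rank at most $h$ and operator norm at most one. It is nonconvex and nonsmooth, and its solutions need not be isolated.

Anonymous (2026), cited below as FSO, studied this problem for the momentum-free *factorwise polar flow*. Their main result for softmax attention, FSO Theorem 6.2, proves local convergence of the normalized product when a dual solution has a gap after its $h$-th singular value. As FSO point out, it gives no rate, computable basin, or limit for the factors, and it excludes discrete steps and momentum. FSO Theorem 6.3 adds a rate, with an unspecified exponent, under strict complementarity and dual nondegeneracy.

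The certificate is restrictive. It forces the convex relaxation to be tight and the optimal product to have $h$ singular values equal to one. It fails on every dataset whose queries span fewer than $h$ dimensions.

**Contributions.** We prove error bounds in which the stationarity gap controls the margin error *linearly*. Each such bound yields a polynomial rate, for the flow and for discrete Muon.

- **Almost every dataset.** With one supervised query per sequence, the bound holds at every positive stationary value, outside a null set of token embeddings. Hence every separating trajectory has a polynomial rate, at every width, without a certificate or a local start (Theorem 5.1).
- **Every certified dataset.** Under the hypotheses of FSO Theorem 6.2 alone, we obtain an explicit basin, an explicit exponent, and a limit for the factors. The weights converge whenever the dual solution is unique (Theorem 6.1). This contains FSO Theorems 6.2 and 6.3.
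- **Narrow and wide heads.** For $h=1$ we identify the limit of every separating trajectory. For heads at least as wide as the query span, we give a sharp margin threshold for convergence to the optimal margin (Theorem 7.1).

## 2 Related work

**Stationarity and rates.** For homogeneous networks, limit directions are KKT directions under gradient descent (Lyu & Li, 2020) and steepest flow (Tsilivis et al., 2026). Gronich & Vardi (2026) extend this to continuous-time Muon, assuming that the direction converges. These results give no polynomial rate for the normalized margin. Such rates are known when Muon trains a single matrix, as in linear classification (Fan et al., 2025) and attention with a merged key–query matrix (S. Wu et al., 2026). There the margin problem is convex.

**Factorized attention.** Euclidean training of the two factors is linked to a nuclear-norm margin (Ataee Tarzanagh et al., 2023; Sheen et al., 2024). For spectral updates, FSO is the closest work and the strongest that we know. From it we take the model, the clock, the corrected soft margin, the relative entropy of the weights, the finiteness of stationary values, and a quadratic growth estimate. FSO Theorem 5.2 is not local, but it assumes that a coercivity integral diverges along the trajectory. Our treatment of momentum as an error in steepest descent follows Fan et al. (2025) and Gronich & Vardi (2026).

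**Error bounds and genericity.** Drusvyatskiy et al. (2016) show that generic semialgebraic problems have finitely many critical points and unique multipliers. Their perturbations include a linear tilt in every variable. Perturbing tokens provides no such tilt, and our stationary sets can remain positive-dimensional even modulo rotations. We use Puiseux expansions with parameters (Pawłucki, 1984) instead. Lemma 4.1(iii) is an analogue, for operator-norm balls, of the Łojasiewicz inequality of Liu et al. (2016) on the Stiefel manifold. Appendix D combines Hoffman's (1952) bound with a parabolic path, a standard device in perturbation analysis (Bonnans & Shapiro, 2000).

## 3 Problem setting

**Notation.** Let $1\le h\le d$. An unmarked norm is Euclidean or Frobenius, also for pairs $f=(K,Q)$. We write $W=KQ^\top$ and $\mathcal B=\{f:\|K\|_{\rm op},\|Q\|_{\rm op}\le1\}$. The Ky Fan norm $\|Z\|_{(h)}$ is the sum of the $h$ largest singular values, and $\sigma_{d+1}=0$.

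**Model.** Sequence $i$ has fixed tokens $x_{ik}\in\mathbb R^d$. Each supervised query $r$ has a set of visible keys, fixed utilities $g_{irk}$, and a target key $k^\star$. The attention weights $\alpha_{irk}$ are the softmax of $\beta x_{ik}^\top\widetilde Wx_{ir}$ over the visible keys, with $\beta>0$. The outputs and loss are

$$u_{ir}=\sum_k\alpha_{irk}g_{irk},\qquad \mathcal L(\widetilde W)=\sum_i\ell_i(\mathbf u_i),\qquad \mathbf u_i=(u_{ir})_r .$$

The following condition, called (TC) in FSO, is in force throughout.

**Assumption 3.1** (Targets). Each $\ell_i$ is $C^2$. Every visible competitor $k\ne k^\star$ has $g_{irk}<g_{irk^\star}$. At $\mathbf u_i^\star=(g_{irk^\star})_r$, all derivatives $\partial_r\ell_i$ are negative.

**Targets and margins.** Index the triples $(i,r,k)$ with $k$ a visible competitor by $j=1,\dots,M$. Absorbing $\beta$ into the margins, put

$$a_j=\beta(x_{ik^\star}-x_{ik}),\quad z_j=x_{ir},\quad \Delta_j=a_jz_j^\top,\quad m_j(W)=\langle\Delta_j,W\rangle,\quad m=\min_jm_j .$$

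For $p$ in the probability simplex $\mathcal P$, let $\Delta(p)=\sum_jp_j\Delta_j$. Set $L=\max_j\|\Delta_j\|$. Since $\Delta_j$ has rank at most one, $|m_j(W)|\le L\|W\|_{\rm op}$. We assume that the optimal width-$h$ margin $\gamma=\max_{f\in\mathcal B}m(W)$ is positive.

**Gradient weights.** Differentiating the softmax gives

$$-\nabla\mathcal L=\sum_j\rho_je^{-m_j(\widetilde W)}\Delta_j,\qquad \rho_j=-\partial_r\ell_i(\mathbf u_i)\,\alpha_{irk^\star}(u_{ir}-g_{irk}).$$

Let $\rho_j^\star=-\partial_r\ell_i(\mathbf u_i^\star)(g_{irk^\star}-g_{irk})>0$. The outputs lie in a compact set and $1-\alpha_{irk^\star}\le Me^{-m(\widetilde W)}$. Hence

$$|\rho_j(\widetilde W)-\rho_j^\star|\le Ce^{-m(\widetilde W)}\quad\text{for all }\widetilde W. \tag{3.1}$$

Normalize $\rho^\star$ to $\pi\in\mathcal P$, and define the gradient weights $p\in\mathcal P$ by $p_j\propto\pi_je^{-m_j(\widetilde W)}$. FSO use $\rho_j$ in place of $\pi_j$. By (3.1), the difference is negligible in every rate below.

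**Update rules.** Fix $\tau_0\ge\max\{1,\|\widetilde K_0\|_{\rm op},\|\widetilde Q_0\|_{\rm op}\}$. Let $\operatorname{Pol}(G)$ be the set of maximizers of $\langle S,G\rangle$ over $\|S\|_{\rm op}\le1$. Any maximizer may be chosen.

A trajectory of the *flow* is an absolutely continuous path on $[\tau_0,\infty)$ with, almost everywhere,

$$d\widetilde K/d\tau\in\operatorname{Pol}(-\nabla\mathcal L\,\widetilde Q),\qquad d\widetilde Q/d\tau\in\operatorname{Pol}(-\nabla\mathcal L^\top\widetilde K).$$

*Muon* with momentum $\mu\in[0,1)$ starts from $\bar G_{-1}=0$ and iterates

$$G_n=-\nabla\mathcal L(\widetilde W_n)\widetilde Q_n,\qquad \bar G_n=\mu\bar G_{n-1}+(1-\mu)G_n,\qquad \widetilde K_{n+1}\in\widetilde K_n+\eta_n\operatorname{Pol}(\bar G_n),$$

with the symmetric simultaneous update for $\widetilde Q$. We set $\tau_{n+1}=\tau_n+\eta_n$ and interpolate the factors linearly in $\tau$.

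**Assumption 3.2** (Steps). $\sum_n\eta_n=\infty$, and $0<\eta_n\le B\tau_n^{-1-b}$ for some $B>0$ and $b\in(0,2]$. For the flow, set $b=2$.

This covers $\eta_n=\eta(n+1)^{-\xi}$ for all $\eta>0$ and $\xi\in(1/2,1)$, with $b=\min\{2,(2\xi-1)/(1-\xi)\}$. Then $\tau_n\asymp n^{1-\xi}$, so rates polynomial in $\tau$ are polynomial in $n$.

**Normalized dynamics.** The word *trajectory* refers to either rule. Put $f=(\widetilde K,\widetilde Q)/\tau\in\mathcal B$, and let primes denote derivatives in $t=\log\tau$. Then $f'=S-f$, where $S=(S_K,S_Q)\in\mathcal B$ is the current update direction. A trajectory *separates* if $\limsup m(W)>0$. Unless stated otherwise, constants depend only on the data, $h$, and $(\mu,B,b)$.

## 4 From error bounds to rates

For $f\in\mathcal B$, $p\in\mathcal P$ and $Z=\Delta(p)$, define

$$D_Z(f)=\|ZQ\|_*+\|Z^\top K\|_*-2\langle Z,W\rangle,\qquad \Phi(f,p)=D_Z(f)+2\sum_jp_j\big(m_j(W)-m(W)\big).$$

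Both terms of $\Phi$ are nonnegative, and $\Phi=0$ expresses the KKT conditions for maximizing $m$ over $\mathcal B$. Let $\mathcal S_v=\{(f,p):\Phi=0,\ m(W)=v\}$. We call $v$ a *stationary value* if $\mathcal S_v\neq\emptyset$.

**Lemma 4.1** (Stationarity gap).

(i) *For $f,\hat f\in\mathcal B$ and $p\in\mathcal P$, we have $m(\hat W)-m(W)\le\Phi(f,p)+\frac L2\|\hat f-f\|^2$.*

(ii) *There are finitely many stationary values.*

(iii) *For each matrix $Z_0$ there are a finite set $\mathcal E\subset\mathbb R$ and a constant $C$ such that, for $f\in\mathcal B$ and $\|Z\|\le L$,*
$$\operatorname{dist}(\langle Z_0,W\rangle,\mathcal E)\le C\big(D_Z(f)+\|Z-Z_0\|^2\big).$$

(iv) *If $D_Z(f)=0$, some $P\succeq0$ with $\operatorname{tr}P=\langle Z,W\rangle$ satisfies $ZQ=KP$, $Z^\top K=QP$ and $K^\top KP=Q^\top QP=P$. If $P\neq0$, then $\|W\|_{\rm op}=1$.*

Zero is a stationary value, so there is a largest stationary value $\gamma^-\ge0$ below $\gamma$. Along a trajectory, define the soft margin $\bar m=-\tau^{-2}\log\sum_j\pi_je^{-\tau^2m_j(W)}$.

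**Lemma 4.2** (Corrected margin). *For each $c_0>0$ there is $A$ such that $Y=\bar m-A\tau^{-b}$ satisfies* (i) *and* (ii) *on every trajectory.*

(i) *We have $m-A\tau^{-b}\le Y\le m$. At almost every time with $m(W)\ge c_0$,*
$$Y'\ge\Phi(f,p)+\tfrac b2(m-Y). \tag{4.1}$$

(ii) *If $Y(t_1)>c_0$, then $Y$ is nondecreasing after $t_1$, and $Y$ and $m(W)$ converge to the same stationary value.*

(iii) *There is $R_*$ such that a trajectory of the flow separates if $m(\widetilde W)>R_*$ at one time.*

Part (ii) applies to every separating trajectory, for suitable $c_0$ and $t_1$. By (iii), the flow separates exactly when its attention weights converge to the targets.

If $\Phi\ge\kappa|v-m|$ with $\kappa\le b/2$, then (4.1) gives $Y'\ge\kappa(v-Y)$. The next result transfers the resulting rate to the weights and factors.

**Proposition 4.3** (Weights and factors). *Write $s=t-t_1\ge0$.*

(a) *Suppose $m(W)\ge c_0$ and $0\le v-Y\le C_0e^{-\kappa s}$ for all $s\ge0$, with $\kappa>0$. If all points of $\mathcal S_v$ have the same weight vector, then $\operatorname{dist}((f,p),\mathcal S_v)\le Ce^{-cs}$. Here $c>0$ may depend on $\kappa$, and $C$ also on $c_0,C_0$.*

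(b) *If $2h-\|f\|^2\le C_0e^{-\kappa s}$ for all $s\ge0$, then $f$ has a limit $f_\infty$, and $\|f-f_\infty\|\le Ce^{-\kappa s/2}$ with $C=C(C_0,\kappa)$.*

Proofs are in Appendices A and B.

## 5 Polynomial convergence on almost every dataset

**Theorem 5.1** (Main theorem). *Fix $d$, $h$, the masks and the targets, with one supervised query per sequence. For Lebesgue-almost every choice of tokens the following holds. There is $c>0$, and each stationary value $v>0$ has a weight vector $p^v$ and vectors $w_j^v$, $j\in\operatorname{supp}p^v$, with these properties.*

(a) *Every separating trajectory has a stationary value $v>0$ and a constant $C$, depending on the trajectory, such that*
$$\operatorname{dist}\big((f,p),\mathcal S_v\big)+|m(W)-v|+\|p-p^v\|+\max_{j\in\operatorname{supp}p^v}\|Wz_j-w_j^v\|\le C\tau^{-c}.$$
*Also $1-\|W\|_{\rm op}\le C\tau^{-c}$, so the rates for $W$ hold for $\widetilde W/\|\widetilde W\|_{\rm op}$ too.*

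(b) *If the support queries $\{z_j:p_j^v>0\}$ span $\mathbb R^d$, then $W$ converges at rate $\tau^{-c}$ to a matrix determined by $v$. If $\sum_jp_j^vw_j^va_j^\top$ has rank $h$, then $K$, $Q$ and $W$ converge at that rate.*

(c) *For each $\delta>0$ there is $\tau_*$ such that any trajectory with $m(W(\tau_1))\ge\gamma^-+\delta$ at some $\tau_1\ge\tau_*$ separates and has $v=\gamma$.*

The convex relaxation need not be tight, the optimum need not be unique, and the factors may lose rank. Section 8 shows that neither convergence of the whole product nor optimality holds unconditionally. The theorem rests on a static estimate.

**Proposition 5.2** (Generic error bound). *Fix any $z_1,\dots,z_M$. For almost every $a=(a_1,\dots,a_M)$, each stationary value $v>0$ has the following properties.*

(i) *On $\mathcal S_v$, the weight vector is a constant $p^v$, and $Wz_j$ is a constant $w^v_j$ for $j\in\operatorname{supp}p^v$.*

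(ii) *There are $\kappa,\delta_0>0$ such that $\Phi(f,p)\ge\kappa|m(W)-v|$ whenever $|m(W)-v|\le\delta_0$.*

**Proof sketch.** Generically, a stationary value is a smooth function of $a$. We show that every approximately stationary point computes its gradient, up to an error $O(\sqrt\Phi+|m-v|)$. This determines $p$ to the same accuracy. The gradient matrix is therefore nearly fixed, and Lemma 4.1(iii) squares the error (Appendix C).

## 6 An explicit basin under the spectral certificate

In this section and the next, the data are arbitrary and a sequence may have many supervised queries. The certificate of FSO reads as follows.

**(MM)** For some $p^\star\in\mathcal P$, the matrix $\Delta^\star=\Delta(p^\star)$ has relative gap $\nu=(\sigma_h(\Delta^\star)-\sigma_{h+1}(\Delta^\star))/L>0$. Its leading singular vectors $U,V\in\mathbb R^{d\times h}$ give a product $W^\star=UV^\top$ with $m(W^\star)=\|\Delta^\star\|_{(h)}$.

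Then $\nu\le1$. Also $m(W^\star)=\gamma$, since $m(W)\le\langle\Delta^\star,W\rangle\le\|\Delta^\star\|_{(h)}$ on $\mathcal B$. For a pair $x=(x_K,x_Q)$, put $l_j(x)=\langle\Delta_j,x_KV^\top+Ux_Q^\top\rangle$. Define a linear space and a polyhedron containing zero by

$$\mathcal T=\{x:\operatorname{sym}(U^\top x_K)=\operatorname{sym}(V^\top x_Q)=0\},\qquad \mathcal C=\{x\in\mathcal T:m_j(W^\star)+l_j(x)\ge\gamma\ \ \forall j\}.$$

Let $H$ be a Hoffman constant for this system:

$$\operatorname{dist}(x,\mathcal C)\le\frac HL\max_j\big(\gamma-m_j(W^\star)-l_j(x)\big)_+\qquad(x\in\mathcal T). \tag{6.1}$$

Lemma F.2 gives a formula for one such $H$.

**Theorem 6.1** (Explicit basin and rate). *Assume* (MM) *and set*
$$e_0=\frac{L\nu^3}{400(2+5H)^2},\qquad \kappa=\min\Big\{\frac\nu5,\frac b2\Big\}.$$
*There is $\tau_*$ such that every trajectory with $\gamma-m(W(\tau_1))\le e_0/2$ at some $\tau_1\ge\tau_*$ satisfies the following for $\tau\ge\tau_1$.*

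(a) *$\gamma-m(W)\le e_0(\tau_1/\tau)^\kappa$ and $\|W-W^\star\|^2\le\frac{8e_0}{\nu L}(\tau_1/\tau)^\kappa$.*

(b) *For one orthogonal matrix $O$, we have $\|f-(UO,VO)\|\le C(\tau_1/\tau)^{\kappa/2}$.*

(c) *If $p^\star$ is the only minimizer of $\|\Delta(\cdot)\|_{(h)}$ on $\mathcal P$, then $\|p-p^\star\|\le C(\tau_1/\tau)^c$ for some $c>0$.*

The initial conditions of FSO Theorems 6.2 and 6.3 make $\tau$ large and $\gamma-\langle\Delta^\star,W\rangle$ small. By (D.1) they imply ours, for small enough thresholds. Their strict complementarity and nondegeneracy conditions imply the uniqueness in (c) (FSO, Appendix E.1). Their attention bounds follow from $m(W)\ge\gamma/2$.

**Proof sketch.** Split the displacement from $(U,V)$ into a point of $\mathcal C$ and a second-order remainder. Shrink the first part by a factor $\vartheta$ and the second by $\vartheta^2$. To leading order this preserves feasibility and shrinks the margin error by $\vartheta^2$. Lemma 4.1(i) then gives $\Phi\ge\nu(\gamma-m)/5$ for every weight vector (Appendix D).

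## 7 Selection for narrow and wide heads

Let $d_z$ be the dimension of the span of the $z_j$. Let $\gamma_{\rm sing}$ be the largest margin among matrices of operator norm at most one and rank less than $d_z$.

**Theorem 7.1** (Extreme widths). *Consider a separating trajectory with limiting margin $v$.*

(a) *Let $h=1$. The signs $\chi_j$ of $a_j^\top K$ are constant after the last time at which $m(W)\le0$. The margin has a unique maximizer $\hat f$ on the convex set*
$$\mathcal B_\chi=\{f\in\mathcal B:\chi_ja_j^\top K\ge0,\ \chi_jz_j^\top Q\ge0\ \ \forall j\}.$$
*We have $v=m(\hat W)$ and $v-m(W)+\|f-\hat f\|^2=O(\tau^{-b/2})$.*

(b) *Let $h\ge d_z$, for example $h=d$. If $v>\gamma_{\rm sing}$, then $v=\gamma$. Moreover, $\gamma-m(W)=O(\tau^{-c})$ for every $c<\min\{(\gamma-\gamma_{\rm sing})/(2L),\,b/2\}$.*

By Lemma 4.2, the hypothesis $v>\gamma_{\rm sing}$ holds if $m(W)\ge\gamma_{\rm sing}+\delta$ at one time $\tau_1\ge\tau_*(\delta)$. The proof is in Appendix E.

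## 8 Examples and scope

**The limit can be suboptimal.** Take FSO's two-mode data $a_\pm=z_\pm=(1,\pm\frac12)^\top$ with $h=1$. Here (MM) holds and $\gamma=1$. A trajectory started at $K=Q=e_2$ with large $\tau_0$ keeps a positive margin, so its signs stay $(+,-)$. On that set, $m\le\sqrt{m_+m_-}\le1/4$. By continuity, the limit remains suboptimal after small changes of the data and the initial point.

**The whole product need not converge.** Take $d=h=2$ and the single comparison $e_1e_1^\top$. For large $\tau_0$, the path $\widetilde K=\widetilde Q=\operatorname{diag}(\tau,\frac\tau2\sin\log\tau)$ solves the flow, and $W$ oscillates. Every nonzero single comparison reduces to this one by rotation and scaling, so the phenomenon is not confined to a null set.

**The threshold $\gamma_{\rm sing}$ is sharp.** Muon with the compact polar factor preserves common zero columns of the factors. Started at an optimal pair of width $d_z-1$ padded with zeros, it never exceeds $\gamma_{\rm sing}$.

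**Scope and limitations.** We do not prove that arbitrary initializations separate. The exponent in Theorem 5.1 is not explicit, and we do not claim that the other exponents are optimal. We do not know whether Theorem 5.1 extends to several queries per sequence. Representations and readouts are fixed, and there is no weight decay. Orthogonalization is exact. This matters, since a fixed stabilizer with finitely many Newton–Schulz steps changes the bias even for linear classifiers (Y. Wu et al., 2026).

## REFERENCES

Anonymous. Implicit bias of factorwise spectral optimization in self-attention. Submission to ICLR 2027, 2026.

D. Ataee Tarzanagh, Y. Li, C. Thrampoulidis, and S. Oymak. Transformers as support vector machines. *NeurIPS Workshop on Mathematics of Modern Machine Learning*, 2023.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

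D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM Journal on Optimization*, 2016. arXiv:1504.07694.

C. Fan, M. Schmidt, and C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. *NeurIPS*, 2025.

E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. *ICML*, 2026.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

H. Liu, W. Wu, and A. M.-C. So. Quadratic optimization with orthogonality constraints: Explicit Łojasiewicz exponent and linear convergence of line-search methods. *ICML*, 2016.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

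W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bulletin of the Polish Academy of Sciences, Mathematics*, 32, 1984.

H. Sheen, S. Chen, T. Wang, and H. H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699, 2024.

N. Tsilivis, E. Gronich, J. Kempe, and G. Vardi. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *JMLR*, 27, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

S. Wu, Y. Yang, G. Huang, and S. Li. Theoretical analysis of Muon on Transformers for next-token prediction. arXiv:2611.04465, 2026.

Y. Wu, M. Mansouri, and Z. Zhu. From spectral to Frobenius: When Muon loses its spectral implicit bias. arXiv:2610.20112, 2026.

# Supplementary Material

**Conventions.** Differential inequalities hold almost everywhere. The constants $C,c>0$ may change from line to line. Appendix F states the facts used from semialgebraic geometry. For a matrix $Z$ and a pair $f\in\mathcal B$, we write

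$$\mathcal A_Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad X=\frac1{\sqrt2}\begin{pmatrix}K\\Q\end{pmatrix}.$$

Then $\|X\|_{\rm op}\le1$ and $\langle Z,W\rangle=\operatorname{tr}(X^\top\mathcal A_ZX)$.

## A Proof of Lemma 4.1: the stationarity gap

**Part (i).** With $Z=\Delta(p)$,

$$m(\hat W)\le\langle Z,\hat W\rangle=\langle Z,W\rangle+\langle ZQ,\hat K-K\rangle+\langle Z^\top K,\hat Q-Q\rangle+\langle Z,(\hat K-K)(\hat Q-Q)^\top\rangle .$$

The two middle terms sum to at most $D_Z(f)$, and the last is at most $\frac L2\|\hat f-f\|^2$. Finally, $\langle Z,W\rangle+D_Z(f)\le m(W)+\Phi$.

**Part (ii).** This is FSO Lemma D.1; we include a short proof. The stationary values form a semialgebraic subset of $\mathbb R$. If it were infinite, it would contain an interval carrying a $C^1$ selection $(f(v),p(v))\in\mathcal S_v$. Part (i) would give $\hat v-v\le\frac L2\|f(\hat v)-f(v)\|^2$, which fails as $\hat v\downarrow v$.

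**Part (iii).** Put $\epsilon^2=D_Z(f)+\|Z-Z_0\|^2$. Write $ZQ=SP$ with $S^\top S=I_h$ and $P\succeq0$, and let $N_K=(I-K^\top K)^{1/2}$. Then

$$\|(S-K)P^{1/2}\|^2+\|N_KP^{1/2}\|^2=2\big(\|ZQ\|_*-\langle K,ZQ\rangle\big)\le2\epsilon^2 .$$

Since $P$ is bounded, $ZQ=KP+O(\epsilon)$ and $N_KP=O(\epsilon)$. Hence $K^\top ZQ=P+O(\epsilon)$. In the same way, some $\hat P\succeq0$ satisfies $Z^\top K=Q\hat P+O(\epsilon)$, $N_Q\hat P=O(\epsilon)$ and $Q^\top Z^\top K=\hat P+O(\epsilon)$. Transposing shows that $\hat P=P+O(\epsilon)$. Therefore

$$\mathcal A_{Z_0}X=XP+O(\epsilon),\qquad N_KP=O(\epsilon),\qquad N_QP=O(\epsilon). \tag{A.1}$$

We may assume $Z_0\ne0$. Let $\mathcal E_0$ consist of zero and the eigenvalues of $\mathcal A_{Z_0}$, and let $2\delta$ be the least distance between its points. Take an orthonormal eigenbasis $o_1,\dots,o_h$ of $P$, with eigenvalues $\lambda_i$, and put $x_i=Xo_i$. By (A.1),

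$$(\mathcal A_{Z_0}-\lambda_i)x_i=O(\epsilon),\qquad \lambda_i^2(1-\|x_i\|^2)=O(\epsilon^2).$$

Let $\hat\lambda_i\in\mathcal E_0$ be nearest to $\lambda_i$. All other points of $\mathcal E_0$ are at distance at least $\delta$ from $\lambda_i$. So the component of $x_i$ orthogonal to $\ker(\mathcal A_{Z_0}-\hat\lambda_i)$ is $O(\epsilon)$, and

$$x_i^\top\mathcal A_{Z_0}x_i=\hat\lambda_i\|x_i\|^2+O(\epsilon^2).$$

If $\hat\lambda_i\ne0$, then $\lambda_i\ge\delta$ and $\|x_i\|^2=1-O(\epsilon^2)$. In either case the right side is $\hat\lambda_i+O(\epsilon^2)$. Sum over $i$, and let $\mathcal E$ be the set of sums of $h$ elements of $\mathcal E_0$, repetitions allowed.

**Part (iv).** Take $Z_0=Z$ and $\epsilon=0$ in (A.1), and note that $\operatorname{tr}P=\|ZQ\|_*=\langle Z,W\rangle$. A unit vector $o$ in the range of $P$ has $K^\top Ko=Q^\top Qo=o$. Thus $W$ maps the unit vector $Qo$ to the unit vector $Ko$. □

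## B Proofs of Lemma 4.2 and Proposition 4.3

### B.1 The update error

We first show that, at times with $m(W)\ge c_0$ and with $Z=\Delta(p)$,

$$\langle S_K,ZQ\rangle\ge\|ZQ\|_*-C\tau^{-b}, \tag{B.1}$$

and likewise for $S_Q$. Here $C$ may depend on $c_0$.

For Muon, fix $\tau\in(\tau_n,\tau_{n+1})$. Put $\omega=\sum_j\rho_j^\star e^{-m_j(\widetilde W)}$, and $y_k=\tau^2-\tau_k^2$ for $k\le n$. Since $\|d\widetilde W/d\tau\|_{\rm op}\le2\tau$, we have $|m_j(\widetilde W)-m_j(\widetilde W_k)|\le Ly_k$. Also $\|\widetilde Q-\widetilde Q_k\|_{\rm op}\le y_k$. Now

$$\frac{G_k}{\omega\tau}=\sum_jp_j\,\frac{\rho_j(\widetilde W_k)}{\rho_j^\star}\,e^{m_j(\widetilde W)-m_j(\widetilde W_k)}\,\Delta_j\frac{\widetilde Q_k}{\tau},$$

so (3.1) gives

$$\|G_k/(\omega\tau)-ZQ\|_*\le Ce^{2Ly_k}\big(y_k+e^{-c_0\tau^2}\big). \tag{B.2}$$

Let $l=n-k+1$ and $B_1=B(2+B)$. Assumption 3.2 gives $\tau_{i+1}^2-\tau_i^2\le B_1\tau_i^{-b}$ and $\tau\le(1+Bl)\tau_k$. Hence $y_k\le Cl^3\tau^{-b}$. For any $T\ge1$, separating the steps with $\tau_i<T$ from the rest also gives

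$$y_k\le(T+B)^2+B_1T^{-b}l .$$

Fix $T$ with $\mu e^{2LB_1T^{-b}}<1$. The matrix $\bar G_n/(1-\mu^{n+1})$ is an average of the $G_k$, with weights at most $\mu^{l-1}$. Average (B.2), using the second bound on $y_k$ in the exponential and the first outside it. The series in $l$ converges, so a positive multiple of $\bar G_n$ lies within $C\tau^{-b}$ of $ZQ$ in nuclear norm. Since $S_K\in\operatorname{Pol}(\bar G_n)$, this proves (B.1).

For the flow, use (B.2) with the current gradient and $y_k=0$.

### B.2 Proof of Lemma 4.2

**Part (i).** With $C_\pi=\log(1/\min_j\pi_j)$, we have $m\le\bar m\le m+C_\pi\tau^{-2}$. Note that $\Phi=\|ZQ\|_*+\|Z^\top K\|_*-2m$. Differentiation and (B.1) give

$$\bar m'=\langle Z,S_KQ^\top+KS_Q^\top\rangle-2\bar m\ge\Phi-C_1\tau^{-b}. \tag{B.3}$$

Take $A=\max\{C_\pi,2C_1/b\}$. Then $0\le m-Y\le A\tau^{-b}$ and $Y'\ge\Phi+\frac b2A\tau^{-b}$.

**Part (ii).** While $Y>c_0$, we have $m>c_0$ and hence $Y'\ge0$. So $Y$ is nondecreasing after $t_1$. It has a limit $v$, which is also the limit of $m$, and $\int_{t_1}^\infty\Phi\,dt<\infty$. Along some sequence of times $\Phi\to0$, and compactness gives a point of $\mathcal S_v$.

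**Part (iii).** This adapts the argument of Lyu & Li (2020). Let $\mathcal L^\star=\sum_i\ell_i(\mathbf u_i^\star)$. For a large $R_1>0$, on the region $m(\widetilde W)\ge R_1$ all $\rho_j$ are positive. Taylor expansion there gives

$$\mathcal L-\mathcal L^\star=\big(1+O(e^{-m(\widetilde W)})\big)\sum_j\rho_je^{-m_j(\widetilde W)}.$$

Both raw factors have operator norm at most $\tau$, so the flow satisfies

$$-\mathcal L'\ge2\langle-\nabla\mathcal L,\widetilde W\rangle\ge2m(\widetilde W)\sum_j\rho_je^{-m_j(\widetilde W)}.$$

Thus, for some $C_2$, the function $F=-\log(\mathcal L-\mathcal L^\star)$ satisfies $|F-m(\widetilde W)|\le C_2$ and $F'\ge2(F-C_2)$ on that region. If $m(\widetilde W)>R_1+2C_2$ once, then $F>R_1+C_2$ persists and the trajectory stays in the region. Hence $m(\widetilde W)\ge F-C_2\ge c\tau^2$ for some $c>0$ depending on the trajectory. □

### B.3 Proof of Proposition 4.3

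**Part (a).** Let $p^v$ be the common weight vector and $Z^v=\Delta(p^v)$. Since $\tau\ge e^s$, Lemma 4.2 gives $|m-v|+\int_s^\infty\Phi\le Ce^{-cs}$. The Łojasiewicz inequality gives $\theta\ge1$ such that, on $\mathcal B\times\mathcal P$,

$$\|p-p^v\|^\theta\le\operatorname{dist}((f,p),\mathcal S_v)^\theta\le C\big(\Phi+|m-v|\big). \tag{B.4}$$

By Jensen's inequality, $\int_s^{s+1}\|p-p^v\|\le Ce^{-cs}$. The weights can move very fast, so this is not yet a pointwise bound.

Let $\psi(s)=\Phi(f,p^v)$. This function is nonnegative, bounded, and uniformly Lipschitz in $s$, because $f'$ is bounded. Also $|\psi-\Phi|\le C\|p-p^v\|$. Therefore

$$\psi(s)^2\le C\int_s^{s+1}\psi\le Ce^{-cs}.$$

Next consider the relative entropy

$$E=D_{\rm KL}(p^v\|p)=D_{\rm KL}(p^v\|\pi)+\tau^2\big(\langle Z^v,W\rangle-\bar m\big).$$

Using $\langle Z^v,W'\rangle\le D_{Z^v}(f)$, $\bar m\ge m$ and (B.3), we obtain

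$$E'\le\tau^2\big(\psi-\Phi+C\tau^{-b}\big).$$

If $p_j\ge p_j^v/2$ for all $j$, then $E\le2\|p-p^v\|_1$. Otherwise $\|p-p^v\|$ is at least half the smallest positive entry of $p^v$. So $\|p-p^v\|\ge c\min\{E,1\}$. With (B.4), this gives constants $C_3,c_3>0$ and $c_2\in(0,1]$ such that

$$E'\le\tau_1^2e^{2s}\big(C_3e^{-c_2s}-c_3\min\{E,1\}^\theta\big),\qquad \tau_1=e^{t_1}\ge1 .$$

Put $y(s)=(2C_3e^{-c_2s}/c_3)^{1/\theta}$. There is a constant $s_0$ such that, for $s\ge s_0$, we have $y\le1$ and

$$E\ge y\quad\Longrightarrow\quad(E-y)'\le-C_3\tau_1^2e^s+|y'|\le-\tau_1^2 .$$

Since $E(s_0)\le C\tau_1^2$, it follows that $E\le y$ for all $s\ge s_0+C$. Pinsker's inequality gives $\|p-p^v\|\le Ce^{-cs}$. Then $\Phi\le\psi+C\|p-p^v\|\le Ce^{-cs}$, and (B.4) finishes the proof.

**Part (b).** Let $N=2h-\|f\|^2\ge0$. Since $f'=S-f$ and $\|S\|^2\le2h$,

$$N'=\|f'\|^2+\|f\|^2-\|S\|^2\ge\|f'\|^2-N .$$

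Hence $\int_s^{s+1}\|f'\|^2\le2C_0e^{-\kappa s}$. Apply Cauchy–Schwarz on consecutive unit intervals and sum, to get $\int_s^\infty\|f'\|\le Ce^{-\kappa s/2}$. □

## C Proof of Theorem 5.1: almost every dataset

### C.1 Sensitivity at approximately stationary points

Fix the queries, and regard $m_j$, $m$ and $\Phi$ as functions of $a\in\mathbb R^{dM}$ as well. They are continuous and semialgebraic. Let

$$J(f,p)=(p_jWz_j)_{j\le M},$$

which is the gradient of $\langle\Delta(p),W\rangle$ in $a$.

**Lemma C.1.** *Let $v(a)$ be a $C^1$ semialgebraic function on an open semialgebraic set $\Theta\subset\mathbb R^{dM}$, and put $R=\sqrt\Phi+|m-v(a)|$. For almost every $a\in\Theta$ there is $C$ such that*
$$\|J(f,p)-\nabla v(a)\|\le CR\qquad\text{on }\mathcal B\times\mathcal P .$$

*Proof.* The set of $a$ for which no $C$ exists is semialgebraic. If it is not null, it contains a ball. For $a$ in that ball and $\varepsilon\in(0,1)$, choose $(f,p)(a,\varepsilon)\in\mathcal B\times\mathcal P$ semialgebraically with

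$$R<\varepsilon\|J-\nabla v\|. \tag{C.1}$$

Along this selection, apply Lemma F.1 to the entries of $f$, to $m-v$, and to each $m_j-m$. We obtain a smaller ball, with center $a_0$, on which the following hold uniformly for small $\varepsilon$:

$$\|\nabla_a^2f\|\le C,\qquad \|\nabla_a(m-v)\|\le C|m-v|,\qquad \|\nabla_a(m_j-m)\|\le C(m_j-m).$$

Let $\partial$ denote the derivative at $a_0$ in a unit direction $w$, along the selection with $\varepsilon$ fixed. Differentiate $m_j=v+(m-v)+(m_j-m)$, and then average with $p_j(a_0,\varepsilon)$. With $Z=\Delta(p)$ and $\Gamma=(ZQ,Z^\top K)$ evaluated at $(a_0,\varepsilon)$, this gives

$$\big|\langle J-\nabla v,w\rangle+\langle\Gamma,\partial f\rangle\big|\le C|m-v|+C\sum_jp_j(m_j-m)\le CR. \tag{C.2}$$

It remains to bound $\langle\Gamma,\partial f\rangle$. For $\lambda>0$ smaller than the radius of the ball, both pairs $f(a_0\pm\lambda w,\varepsilon)$ lie in $\mathcal B$. Therefore

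$$\langle\Gamma,f(a_0\pm\lambda w,\varepsilon)-f(a_0,\varepsilon)\rangle\le D_Z(f)\le\Phi .$$

Taylor's formula, used with both signs, gives $\lambda|\langle\Gamma,\partial f\rangle|\le\Phi+C\lambda^2$. By (C.1), $\Phi\to0$ as $\varepsilon\to0$. So for small $\varepsilon$ we may take $\lambda=\sqrt\Phi$, or let $\lambda\downarrow0$ if $\Phi=0$. This yields $|\langle\Gamma,\partial f\rangle|\le C\sqrt\Phi$.

Now (C.2) gives $\|J-\nabla v\|\le CR$ at $(a_0,\varepsilon)$, with $C$ independent of $\varepsilon$. This contradicts (C.1) for small $\varepsilon$. □

### C.2 Proof of Proposition 5.2

By Lemma 4.1(ii) and fact (S4), off a null set the stationary values are listed by finitely many analytic semialgebraic functions on open sets. Apply Lemma C.1 to each, and fix $a$ outside all the exceptional sets. Let $v>0$ be a stationary value, and let $y_j=\nabla_{a_j}v(a)$ for the corresponding function. Then

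$$\|p_jWz_j-y_j\|\le CR\qquad\text{on }\mathcal B\times\mathcal P .$$

Pairing with $a_j$ gives $|p_jm_j-a_j^\top y_j|\le CR$. Also $|p_jm_j-p_jv|\le p_j(m_j-m)+|m-v|\le CR$. With $p_j^v=a_j^\top y_j/v$, we conclude that

$$\|p-p^v\|\le CR. \tag{C.3}$$

On the nonempty set $\mathcal S_v$ we have $R=0$. This proves (i), with $w_j^v=y_j/p_j^v$.

For (ii), apply Lemma 4.1(iii) with $Z_0=Z^v=\Delta(p^v)$ and $Z=\Delta(p)$. By (C.3),

$$\operatorname{dist}(\langle Z^v,W\rangle,\mathcal E)\le CR^2 .$$

Evaluating on $\mathcal S_v$ shows that $v\in\mathcal E$. If $R$ is small, (C.3) gives $p_j^v\le2p_j$ for every $j$, so

$$0\le\langle Z^v,W\rangle-m\le2\sum_jp_j(m_j-m)\le\Phi .$$

Thus, for small $R$, the point of $\mathcal E$ nearest to $\langle Z^v,W\rangle$ is $v$. It follows that

$$|m-v|\le\Phi+CR^2\le(1+2C)\Phi+2C|m-v|^2 .$$

For $R\le R_0$, with $R_0$ small, the last term is absorbed and $|m-v|\le C\Phi$. Take $\delta_0=R_0/2$. If $|m-v|\le\delta_0$ but $R>R_0$, then $\Phi\ge\delta_0^2\ge\delta_0|m-v|$. This proves (ii). □

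### C.3 Proof of the theorem

With one query per sequence, the linear map from the tokens to the differences $a$ and the queries $(x_{ir})_i$ is onto. Indeed, the differences in a sequence can be prescribed freely, and translating the whole sequence then puts its query anywhere. The set of differences and queries for which the conclusions of Proposition 5.2 fail is semialgebraic, and its section over each choice of queries is null. By Fubini's theorem it is null, and so is its preimage in token space. Fix tokens outside that preimage.

**Part (a).** By Lemma 4.2(ii), a separating trajectory has $Y\uparrow v$ and $m\to v$ for a stationary value $v>0$. Eventually Proposition 5.2(ii) applies, and (4.1) gives

$$Y'\ge\min\{\kappa,b/2\}\,(v-Y).$$

So $v-Y$ decays exponentially in $t$. Propositions 5.2(i) and 4.3(a) give $\operatorname{dist}((f,p),\mathcal S_v)\le C\tau^{-c}$. One exponent serves for all of the finitely many values $v$. The other quantities in (a) are Lipschitz in $(f,p)$. They vanish on $\mathcal S_v$, by Proposition 5.2(i) and Lemma 4.1(iv).

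**Part (b).** The first claim follows from (a). For the second, Lemma 4.1(iv) gives, on $\mathcal S_v$,

$$\sum_jp_j^vw_j^va_j^\top=W\Delta(p^v)^\top=KPK^\top .$$

If this matrix has rank $h$, then $P$ is invertible, so $K^\top K=Q^\top Q=I$ on $\mathcal S_v$. By (a), $2h-\|f\|^2\le C\tau^{-c}$ along the trajectory. Apply Proposition 4.3(b) and halve $c$.

**Part (c).** Use Lemma 4.2 with $c_0=\delta/4$, and choose $\tau_*$ with $A\tau_*^{-b}\le\delta/2$. Then $Y\ge\gamma^-+\delta/2>c_0$ at $\tau_1$. The limit is a stationary value above $\gamma^-$, so it equals $\gamma$. □

## D Proof of Theorem 6.1: the explicit basin

### D.1 Quadratic growth

This estimate is essentially FSO Lemma 5.1(iii). Suppose $f\in\mathcal B$ and $\gamma-\langle\Delta^\star,W\rangle\le\nu L\epsilon^2$. A common orthogonal rotation of the factors changes neither $W$ nor $\Phi$. So we may assume that $N=(U^\top K+V^\top Q)/2$ satisfies $0\preceq N\preceq I$.

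The columns of $(U;V)/\sqrt2$ are eigenvectors of $\mathcal A_{\Delta^\star}$, with eigenvalues $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_h)$. All remaining eigenvalues are at most $\sigma_{h+1}$. Hence

$$\langle\Delta^\star,W\rangle\le\operatorname{tr}(\Sigma N^2)+\sigma_{h+1}\operatorname{tr}(I-N^2).$$

As $\operatorname{tr}\Sigma=\gamma$, this gives $\operatorname{tr}(I-N)\le\operatorname{tr}(I-N^2)\le\epsilon^2$. Put $\zeta=f-(U,V)$. From $\|\zeta\|^2\le4\operatorname{tr}(I-N)$ and $\|f\|^2\ge2\operatorname{tr}N^2$, we get

$$\|\zeta\|\le2\epsilon,\qquad \|W-W^\star\|^2\le2\|\zeta\|^2\le8\epsilon^2,\qquad 2h-\|f\|^2\le2\epsilon^2 . \tag{D.1}$$

### D.2 The error bound

**Lemma D.1.** *If $f\in\mathcal B$ and $e=\gamma-m(W)\le e_0$, then $\Phi(f,p)\ge\nu e/5$ for every $p\in\mathcal P$.*

*Proof.* Use Appendix D.1 with $\epsilon^2=e/(\nu L)$. With $q_j(\zeta)=\langle\Delta_j,\zeta_K\zeta_Q^\top\rangle$, we have exactly

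$$m_j(W)=m_j(W^\star)+l_j(\zeta)+q_j(\zeta).$$

**Splitting the displacement.** Let $\zeta^\perp=(U\operatorname{sym}(U^\top\zeta_K),\,V\operatorname{sym}(V^\top\zeta_Q))$, so that $\zeta-\zeta^\perp\in\mathcal T$. The matrices $-\operatorname{sym}(U^\top\zeta_K)$ and $-\operatorname{sym}(V^\top\zeta_Q)$ are positive semidefinite, with total trace $2\operatorname{tr}(I-N)$. Thus $\|\zeta_K^\perp\|+\|\zeta_Q^\perp\|\le2\epsilon^2$.

Each of $|l_j(\zeta^\perp)|$ and $|q_j(\zeta)|$ is at most $2L\epsilon^2$, and $e\le L\epsilon^2$. So $\zeta-\zeta^\perp$ violates the inequalities of $\mathcal C$ by at most $5L\epsilon^2$. By (6.1) and $e\le e_0$,

$$\zeta=x+y,\qquad x\in\mathcal C,\qquad \|y\|\le(2+5H)\epsilon^2\le\nu\epsilon/20 .$$

**A better point.** Put $\lambda=\nu/4$ and $\vartheta=1-\lambda$, and define

$$\bar f=(U,V)+\vartheta x+\vartheta^2y=(U,V)+\vartheta(\zeta-\lambda y),\qquad \omega=\lambda\|\zeta\|\|y\|+\tfrac12\lambda^2\|y\|^2 .$$

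Then $L\omega\le0.102\lambda e$ and $\omega\le1$. Both $m_j(W^\star)-\gamma$ and $m_j(W^\star)-\gamma+l_j(x)$ are nonnegative, so

$$m_j(W^\star)-\gamma+\vartheta l_j(x)\ge\vartheta^2\big(m_j(W^\star)-\gamma+l_j(x)\big).$$

Also $|q_j(\zeta-\lambda y)-q_j(\zeta)|\le L\omega$. Hence

$$m_j(\bar W)-\gamma\ge\vartheta^2(m_j(W)-\gamma)-L\omega\ge-\vartheta^2e-L\omega .$$

**Restoring feasibility.** Since $\operatorname{sym}(U^\top x_K)=0$,

$$\bar K^\top\bar K-I=\vartheta^2\big[K^\top K-I+(\zeta_K-\lambda y_K)^\top(\zeta_K-\lambda y_K)-\zeta_K^\top\zeta_K\big]\preceq2\omega I .$$

So $\|\bar K\|_{\rm op}\le1+\omega$, and likewise for $\bar Q$. Let $\hat f$ be the Euclidean projection of $\bar f$ onto $\mathcal B$, which clips the singular values at one. Then $\|\hat W-\bar W\|_{\rm op}\le3\omega$, and

$$\|\hat f-f\|\le\|\bar f-f\|\le\lambda(\|\zeta\|+\|y\|)\le2.05\lambda\epsilon .$$

Lemma 4.1(i) now gives

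$$\Phi\ge(1-\vartheta^2)e-4L\omega-\tfrac L2(2.05\lambda\epsilon)^2\ge(1.75-0.41-0.53)\lambda e\ge\nu e/5.\qquad\square$$

### D.3 Convergence

Use Lemma 4.2 with $c_0=\gamma/2$, and set $\tau_*=(2A/e_0)^{1/b}$. Since $e_0\le\nu L/1600\le\gamma/1600$, we have $Y\ge\gamma-e_0>c_0$ at $\tau_1$. Hence $m\ge Y\ge\gamma-e_0$ at all later times. Lemma D.1 and (4.1) give $Y'\ge\kappa(\gamma-Y)$, so

$$\gamma-m\le\gamma-Y\le e_0(\tau_1/\tau)^\kappa .$$

Together with (D.1), this proves (a). Proposition 4.3(b) and (D.1) prove (b).

For (c), take a point of $\mathcal S_\gamma$. By (D.1), after a rotation it is $(U,V,q)$ with $q\in\mathcal P$. Lemma 4.1(iv) gives $\Delta(q)V=UP$ and $\Delta(q)^\top U=VP$, where $P\succeq0$ and $\operatorname{tr}P=\gamma$. Thus $\Delta((1-\lambda)p^\star+\lambda q)$ is the sum of $U((1-\lambda)\Sigma+\lambda P)V^\top$ and a block between the orthogonal complements.

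For small $\lambda>0$, the gap ensures that the first block carries the $h$ largest singular values. Their sum is $\gamma=\|\Delta^\star\|_{(h)}$. Uniqueness of the minimizer forces $q=p^\star$, and Proposition 4.3(a) applies. □

## E Proof of Theorem 7.1: narrow and wide heads

**Part (a).** For $h=1$, we have $m_j=(a_j^\top K)(z_j^\top Q)$. While $m>0$, these two numbers share a sign that cannot change. Let $\hat f$ maximize $m$ on $\mathcal B_\chi$, with value $\hat v>0$. For $f\in\mathcal B_\chi$, the arithmetic–geometric mean inequality gives

$$\langle\Delta_j,\hat KQ^\top+K\hat Q^\top\rangle\ge2\sqrt{m_j(W)\,m_j(\hat W)}\ge2\sqrt{m\hat v}.$$

Averaging over $p$ yields $\Phi\ge2\sqrt{m\hat v}-2m\ge(m/\hat v)(\hat v-m)$. Eventually $0<Y\le m\le\hat v$, so (4.1) gives $Y'\ge\frac b2(Y/\hat v)(\hat v-Y)$. Equivalently,

$$(\hat v/Y-1)'\le-\tfrac b2(\hat v/Y-1).$$

Hence $\hat v-m=O(\tau^{-b/2})$ and $v=\hat v$.

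The function $\sqrt m$ is concave on $\mathcal B_\chi$, so the midpoint $\bar f=(f+\hat f)/2$ has margin at least $m(W)$. Rescaling each of its factors to unit length gives

$$m(W)\le m(\bar W)\le v\|\bar K\|\|\bar Q\|\le\tfrac v2\|\bar f\|^2\le v\big(1-\tfrac18\|f-\hat f\|^2\big).$$

This proves that $\hat f$ is unique, and gives the rate for $f$.

**Part (b).** Write $Z=\Delta(p)=U\Sigma V^\top$, where $U,V$ have $d_z$ orthonormal columns, $\Sigma\succeq0$ is diagonal, and $V$ spans the queries. Put

$$P_K=(U^\top KK^\top U)^{1/2},\qquad P_Q=(V^\top QQ^\top V)^{1/2},\qquad \lambda=\lambda_{\min}(P_Q)\le1 .$$

Then $\|ZQ\|_*=\|\Sigma P_Q\|_*\ge\operatorname{tr}(\Sigma P_Q)$, and likewise for $K$. Also $2\langle Z,W\rangle\le\operatorname{tr}(\Sigma(P_K^2+P_Q^2))$. Since $0\preceq P_K,P_Q\preceq I$,

$$D_Z\ge\operatorname{tr}\big(\Sigma(P_Q-P_Q^2)\big)\ge\lambda\operatorname{tr}\big(\Sigma(I-P_Q)\big)\ge\lambda\big(\|Z\|_*-\|ZQ\|_*\big).$$

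Add $D_Z\ge\lambda(\|ZQ\|_*-\langle Z,W\rangle)$ and use $\|Z\|_*\ge\gamma$. This gives $2D_Z\ge\lambda(\gamma-\langle Z,W\rangle)$, and hence $\Phi\ge\frac\lambda2(\gamma-m)$.

The matrix $WVV^\top$ has the same margins as $W$, and its $d_z$-th singular value is at most $\lambda$. Deleting that singular value shows that $m\le\gamma_{\rm sing}+L\lambda$. Therefore

$$\Phi\ge\frac{m-\gamma_{\rm sing}}{2L}\,(\gamma-m).$$

So no stationary value lies strictly between $\gamma_{\rm sing}$ and $\gamma$, and $v=\gamma$. The rate follows from (4.1), because $m\to\gamma$. □

## F Auxiliary lemmas

Facts (S1)–(S3) are standard (Bochnak et al., 1998; van den Dries, 1998). Fact (S4) is Theorem 3.5 in the arXiv version of Drusvyatskiy et al. (2016).

- **(S1)** Sets defined by first-order formulas over semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
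- **(S2)** A semialgebraic set with empty interior is null. A nonempty semialgebraic set $N$ has $\dim(\overline N\setminus N)<\dim N$. A semialgebraic function on an open set satisfies a nonzero polynomial equation, and is analytic off a semialgebraic set of lower dimension.
- **(S3)** (Łojasiewicz.) Let $\phi,\psi$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi^{-1}(0)\subset\psi^{-1}(0)$. Then $|\psi|^\theta\le C|\phi|$ for some $\theta\ge1$ and $C$.
- **(S4)** For a finite-valued semialgebraic set-valued map on $\mathbb R^k$, there are finitely many open semialgebraic sets with dense union, on each of which the values are listed by finitely many analytic semialgebraic functions.

The next lemma follows from the Puiseux theorem with parameters (Pawłucki, 1984). We include the usual proof for the semialgebraic case.

**Lemma F.1.** *Let $\Theta\subset\mathbb R^k$ be an open ball, and consider finitely many semialgebraic functions $\varphi(a,\varepsilon)$ on $\Theta\times(0,1)$. There are a ball $\Theta'\subset\Theta$ and $\varepsilon_0,C>0$ such that each $\varphi$ is analytic on $\Theta'\times(0,\varepsilon_0)$ and satisfies there*
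$$\|\nabla_a\varphi\|+\|\nabla_a^2\varphi\|\le C|\varphi| .$$

*Proof.* It suffices to treat one function, shrinking the ball successively. Let $N$ be a semialgebraic set of dimension at most $k$ off which $\varphi$ is analytic. By (S2), $\overline N$ meets $\{\varepsilon=0\}$ in dimension less than $k$. After shrinking, $\varphi$ is therefore analytic on the whole product.

Take a squarefree polynomial $P$ with $P(a,\varepsilon,\varphi)=0$. Write the product of its leading coefficient and its discriminant in the last variable as $\varepsilon^iT(a,\varepsilon)$, where $T(\cdot,0)\not\equiv0$. Choose a real $a_0$ in the ball with $T(a_0,0)\ne0$.

On a small complex polydisc around $(a_0,0)$, with $\{\varepsilon=0\}$ removed, the roots of $P$ form a finite unramified covering. The base has fundamental group $\mathbb Z$. So the roots become single-valued holomorphic functions after a substitution $\varepsilon=w^n$. They grow at most polynomially in $1/|w|$, and hence have at most a pole along $w=0$.

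By connectedness, $\varphi(a,w^n)$ agrees with one root for real $a$ and $w>0$. Thus either $\varphi\equiv0$ there, or $\varphi(a,w^n)=w^l\psi(a,w)$ with $l\in\mathbb Z$, $\psi$ holomorphic, and $\psi(\cdot,0)\not\equiv0$. Move $a_0$ slightly so that $\psi(a_0,0)\ne0$. Near that point, $\nabla_a\psi/\psi$ and $\nabla_a^2\psi/\psi$ are bounded. □

**Lemma F.2** (Hoffman, 1952). *Let $s_0$ be the least singular value among the linear maps $(l_j|_{\mathcal T})_{j\in I}$, over all nonempty $I$ for which these functionals are linearly independent. Then (6.1) holds with $H=L\sqrt M/s_0$. If every $l_j$ vanishes on $\mathcal T$, it holds with $H=0$.*

*Proof.* Let $x\in\mathcal T\setminus\mathcal C$, and let $\bar x$ be its projection onto $\mathcal C$. Identify each $l_j$ with a vector in $\mathcal T$. By the optimality conditions and Carathéodory's theorem, $\bar x-x=\sum_{j\in I}\lambda_jl_j$, where $\lambda_j\ge0$ and $I$ is a linearly independent set of constraints active at $\bar x$. Hence

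$$\|\bar x-x\|^2=\sum_{j\in I}\lambda_j\big(\gamma-m_j(W^\star)-l_j(x)\big).$$

Now use $\sum_j\lambda_j\le\sqrt M\,\|\bar x-x\|/s_0$. □
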